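# Extended Galerkin neural networks learn corner singularities from arbitrary initial exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Galerkin neural networks (xGNN) enrich a feedforward network with singular functions whose exponents are trained. We prove that this nonconvex training succeeds without global optimization. We show that (1) for any data and any initial exponents in a compact set, $K+1$ rounds of enrichment and local descent match the global minimum of the error over $K$ exponents in that set, up to a factor close to one, and (2) for Poisson and Stokes problems on polygons, a tanh network of width $n$ with $O(\log\log n)$ trained exponents converges at any prescribed algebraic rate after polylogarithmically many linear solves. The singular exponents, including the complex exponents of Moffatt eddies, are recovered together with their intensity factors. The angular profiles need not be known.

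## 1. Introduction

Error estimates for neural network approximations of partial differential equations (PDEs) usually concern a global minimizer of the loss. What one computes is the result of a local descent, and in general nothing relates the two. This matters most when the network is meant to discover a physical quantity, such as the exponent of a corner singularity, because a spurious local minimum then returns a wrong value.

The extended Galerkin neural networks of Ainsworth and Dong [1] combine a well-posed least squares formulation, a feedforward network, and knowledge-based functions such as $r^\mu\sin(\mu\theta)$. Each iteration introduces new exponents $\mu$, which are trained by a gradient method while the linear coefficients are found by least squares. In the experiments of [1, §4], this recovers the exponent at a re-entrant corner and the complex exponent of Moffatt eddies. The theory in [1, §2.3], however, assumes a global optimizer and says nothing about the learned exponents.

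Trainable exponents also appear in [15], with trainable angular profiles, and in [11], which studies identifiability and the stability of global minimizers. The error analysis of [8] takes the exponents as known. We know of no earlier proof that training finds them.

The closest results come from rational approximation and system identification, since a sum of powers of $r$ is a sum of exponentials in $\log r$. In the unweighted Hardy norm, a target that is exactly rational of the fitted degree is the only stationary point of that degree [3, 14]. In weighted norms, spurious minima occur [13]. Hardt, Ma and Recht [7] showed that surplus poles allow projected gradient descent to learn an exactly rational target in the unweighted norm, and we likewise use surplus exponents. These results do not apply to a boundary value problem. There the norm is dictated by the PDE, the network can imitate the singular functions, and the solution is not a finite sum of powers.

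Our first aim is a guarantee that holds for all data. Suppose each iteration adds $m$ exponents, placed arbitrarily in a fixed compact set, and runs any descent method until the loss is nearly stationary. Theorem 2.2 shows that after $K+1$ iterations the error is at most $1+e^{-cm}$ times the *global* minimum over all choices of $K$ exponents in that set. The hypothesis is $m\ge C\log\kappa$, where $\kappa$ is a restricted condition number, and this order is necessary. The proof does not exclude spurious minima. It shows that their errors lie in $K$ short intervals on a logarithmic scale, and that each iteration leaves one interval behind.

Our second aim is to verify the hypothesis for elliptic systems on polygons in the presence of a tanh network. If the network has resolution $h$, then $m=O(\log\log(1/h))$ suffices. Training then gives the same convergence rate as exact knowledge of the singular functions (Theorem 3.2), and it identifies those functions (Theorem 4.1). Untrained exponents that stay away from the true ones would be needed in numbers of order at least $\log(1/h)$.

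Section 2 analyzes the training in an abstract setting. Section 3 treats boundary value problems, and Section 4 the recovery of the singularities. Section 5 gives conclusions and limitations.

## 2. Training of knowledge-based functions

We begin with an example showing that spurious minima occur even for the simplest knowledge-based function.

**Example 2.1.** On the sector $0<r<1$, $0<\theta<\theta_0$, let $u=r^\lambda\sin\lambda\theta$ with $\lambda=\pi/\theta_0$. For real $\mu>0$, direct integration gives
$$
\min_d\frac{|u-d\,r^\mu\sin\mu\theta|_{H^1}^2}{|u|_{H^1}^2}
=1-\frac{4\lambda\mu}{(\lambda+\mu)^2}\left(\frac{\sin((\mu-\lambda)\theta_0)}{(\mu-\lambda)\theta_0}\right)^2 .
$$
This has a spurious local minimum in $(j\lambda,(j+1)\lambda)$ for every $j\ge2$.

### 2.1. The basic framework

Let $\mathbb D$ be the open unit disc and $\mathbb D_R$ the closed disc of radius $R$. Let $\mathcal H$ and $Z$ be complex Hilbert spaces with $\dim Z<\infty$. Let $u\in\mathcal H$, and let $\Phi:\mathbb D\to\mathcal L(Z,\mathcal H)$ be holomorphic. In Section 3, $\Phi(a)z$ will be a singular function whose exponent is a Möbius function of the *node* $a$.

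For a monic polynomial $q$ with roots in $\mathbb D$, let
$$
E(q)=\{p/q:\ p\text{ a $Z$-valued polynomial},\ \deg p<\deg q\}.
$$
Let $\mathcal R_k$ be the union of the spaces $E(q)$ with $\deg q\le k$, and let $\mathcal R=\bigcup_k\mathcal R_k$. We write $\|\cdot\|_2$ for the normalized $L^2$ norm on the unit circle. For $\omega\in\mathcal R$, define
$$
S\omega=\sum_{a\in\mathbb D}\operatorname{Res}_a(\Phi\omega).
$$
Thus $S$ maps $\sum_j d_j/(\zeta-a_j)$ to $\sum_j\Phi(a_j)d_j$. Repeated nodes produce derivatives of $\Phi$.

The trainable nodes are the roots of a polynomial $q$, and the frozen nodes are the roots of a polynomial $q_f$. As in variable projection [5], we eliminate the linear coefficients and consider the loss
$$
J(q)=\min_{\omega\in E(qq_f)}\|u-S\omega\|^2. \tag{2.1}
$$
Write $\omega$ for the minimizer, $e=u-S\omega$, and $\varepsilon=\|e\|$. Given $\eta>0$, we call $q$ *nearly stationary* if
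$$
\min_{\nu\in E(qq_f),\ \deg\dot q<\deg q}
\Big\{\|e-S(\nu+\omega\dot q/q)\|^2+\eta^2J\,\|\dot q\|_2^2\Big\}\ \ge\ J/2. \tag{2.2}
$$
The left side is the linear least squares problem of a Levenberg–Marquardt step. The test says that the linearized model cannot reduce the loss below half its value. Every stationary point passes it (Proposition 2.6).

**Algorithm.** Fix integers $K,m\ge1$, radii $0<R_0<R<1$, and $\eta,\mathtt{tol}>0$. Start with $q=q_f=1$ and repeat the following two steps $K+1$ times. Stop early if $\varepsilon\le\mathtt{tol}$.

1. *Enrich.* Multiply $q$ by an arbitrary monic polynomial of degree $m$ with roots in $\mathbb D_{R_0}$.
2. *Train.* Vary $q$ by any procedure that does not increase $J$ and keeps the nodes in $\mathbb D_R$, until $q$ is nearly stationary. A node that reaches $|\zeta|=R$ is moved from $q$ to $q_f$.

There are at most $M=(K+1)m$ nodes. We assume that, for some $\kappa\ge2$,
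$$
\kappa^{-1}\|\nu\|_2\le\|S\nu\|\le\kappa\|\nu\|_2
\quad\text{for all }\nu\in\mathcal R_{3M}\text{ with poles in }\mathbb D_R. \tag{2.3}
$$

**Theorem 2.2.** *Given $K$ and $R_0$, there are $R\in(R_0,1)$ and $c_0,C_0>0$, depending only on $K$ and $R_0$, with the following property. Suppose that (2.3) holds, $m\ge C_0\log\kappa$, and $\eta=e^{-C_0m}$. Then, for every $u\in\mathcal H$, the output of the algorithm satisfies*
$$
\varepsilon\le\max\big\{\mathtt{tol},\ (1+e^{-c_0m})\,\delta_K(u)\big\},
$$
*where*
$$
\delta_K(u)=\inf\{\|u-S\rho\|:\ \rho\in\mathcal R_K\text{ has its poles in }\mathbb D_{R_0}\}.
$$

The optimal nodes need not be separated, and their amplitudes may have very different sizes. The latter is essential in Section 3, where the amplitudes are different powers of $h$.

### 2.2. Stationary values of the loss

For a meromorphic function $f$ with finitely many poles, let $[f]$ be the sum of its principal parts. Then $[g[f]]=[gf]$ for holomorphic $g$, and
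$$
E(q)=\{\nu\in\mathcal R:[q\nu]=0\}.
$$
If $g$ is bounded and holomorphic in $\mathbb D$, then $[g\nu]$ is the orthogonal projection of $g\nu$ onto the negative Fourier modes. In particular, $\|[g\nu]\|_2\le\|g\|_\infty\|\nu\|_2$.

For $q=\prod_j(\zeta-a_j)$, let $\tilde q=\prod_j(1-\bar a_j\zeta)$, and let $B_q=q/\tilde q$ be the Blaschke product. We use the classical formula
$$
\operatorname{dist}(\nu,E(q))=\|[B_q\nu]\|_2 . \tag{2.4}
$$
Indeed, $B_q^{-1}[B_q\nu]$ differs from $\nu$ by an element of $E(q)$. It is orthogonal to $E(q)$ because $B_qE(q)$ has only nonnegative Fourier modes. We also use the standard bounds
$$
\frac{\big||\zeta|-|a|\big|}{1-|a||\zeta|}\le\left|\frac{\zeta-a}{1-\bar a\zeta}\right|\le\frac{|\zeta|+|a|}{1+|a||\zeta|}. \tag{2.5}
$$
Formula (2.4) and the following Bernstein–Walsh estimate (cf. [16]) hold for functions with values in any Hilbert space.

**Lemma 2.3.** *Let $R<R'<1$ and $\vartheta(R,R')=(1-RR')/(R'-R)$. Let $\nu\in\mathcal R_k$ have its poles in $\mathbb D_R$. Let $g$ be scalar or operator valued and holomorphic near $\mathbb D_{R'}$. Then*
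$$
\|[g\nu]\|_2\le\vartheta(R,R')^k\max_{|\zeta|=R'}\|g(\zeta)\|\ \|\nu\|_2 .
$$

*Proof.* Let $\nu\in E(q)$ with $\deg q\le k$. The function $B_q\nu$ is holomorphic in the closed unit disc, so its $L^2$ mean on $|\zeta|=R'$ is at most $\|\nu\|_2$. On that circle $|B_q|\ge\vartheta^{-k}$, by (2.5). Finally, $[g\nu]$ is the negative part of the Laurent series of $g\nu$ on that circle, and its $L^2$ means decrease with the radius. ∎

The next lemma is the heart of the argument. It uses the Nevanlinna–Pick theorem in the following form [12, §5]: among the bounded holomorphic functions on $\mathbb D$ with prescribed Hermite data at $k$ points, counted with multiplicity, the one of least norm is a constant multiple of a Blaschke product of degree at most $k-1$.

**Lemma 2.4.** *Let $\rho\in\mathcal R_K$ and $s_k=\operatorname{dist}(\rho,\mathcal R_k)$. Let $X>0$ and $L\ge2$, and suppose that none of $s_0,\dots,s_{K-1}$ lies in $[X/L,LX]$. If $\omega'\in E(q)$ and $\|\rho-\omega'\|_2\le X$, then there is a holomorphic $g$ on $\mathbb D$ with $\|g\|_\infty\le1$ and*
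$$
\|[B_q\rho]-[g\omega']\|_2\le4X/L .
$$

*Proof.* Since $s_K=0$, there is a least $k$ with $s_k<X/L$. If $k=0$, take $g=0$.

Otherwise $s_{k-1}>LX$. Choose $\rho'\in\mathcal R_k$ with $\|\rho-\rho'\|_2<X/L$. Then
$$
\operatorname{dist}(\rho',\mathcal R_{k-1})\ge\tfrac34LX,\qquad\|\rho'-\omega'\|_2\le\tfrac32X .
$$
Let $g$ be the interpolant of least norm to $B_q$ at the $k$ poles of $\rho'$. Then $[g\rho']=[B_q\rho']$, and $g=tB$ with $t\in\mathbb C$ and $B$ a Blaschke product of degree at most $k-1$. Applying (2.4) to both $B$ and $B_q$ gives
$$
|t|\cdot\tfrac34LX\le|t|\,\|[B\rho']\|_2=\|[B_q\rho']\|_2\le\tfrac32X .
$$
Hence $\|g\|_\infty\le2/L$. The result follows from
$$
[B_q\rho]-[g\omega']=[B_q(\rho-\rho')]+[g(\rho'-\omega')].\qquad∎
$$

Now fix $\rho\in\mathcal R_K$ with poles in $\mathbb D_{R_0}$, and a number $\delta\ge\|u-S\rho\|$. Put
$$
t_0=\frac{R-R_0}{1-RR_0},\qquad A=\kappa\,(3t_0^{-M})^K,\qquad L=32A^2,\qquad
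I_k=\Big[\frac{s_k}{2AL},\frac{Ls_k}{2A}\Big].
$$
Also put $R_1=(1+R_0)/2$ and $\xi=(R_0+R_1)/(1+R_0R_1)<1$. Note that $\xi$ does not depend on $R$.

**Proposition 2.5.** *Assume (2.3) and $\eta\,2^M(3t_0^{-M})^K<1/2$. At any stage of the algorithm the following hold.*

*(i) If $q$ is nearly stationary, $\varepsilon>0$ and $\varepsilon\ge4\delta$, then $\varepsilon\in I_0\cup\dots\cup I_{K-1}$.*

*(ii) An enrichment step reduces the error to at most $\delta+\Xi(\varepsilon+\delta)$, where $\Xi=\vartheta(R_0,R_1)^KA^2\xi^m$.*

*Proof.* We first remove the frozen nodes. Write $\rho\in E(\prod_{k=1}^K(\zeta-a_k))$ with $a_k\in\mathbb D_{R_0}$, and set
$$
G=1-\prod_{k=1}^K\Big(1-\frac{B_{q_f}}{B_{q_f}(a_k)}\Big).
$$
The frozen nodes have modulus $R$, so $|B_{q_f}(a_k)|\ge t_0^M$ by (2.5). Hence $\|G\|_\infty\le(3t_0^{-M})^K$.

The function $G$ is divisible by $q_f$, and $1-G$ is divisible by $\prod_k(\zeta-a_k)$. Therefore $\omega'=[G\omega]$ lies in $E(q)$, and $[G\rho]=\rho$. By (2.3),
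$$
\|\rho-\omega'\|_2=\|[G(\rho-\omega)]\|_2\le A(\varepsilon+\delta). \tag{2.6}
$$

(i) Suppose that $\varepsilon$ lies in no $I_k$. Then Lemma 2.4 applies with $X=2A\varepsilon$. With the resulting $g$, define
$$
\tau=\rho-B_q^{-1}\big([B_q\rho]-[g\omega']\big).
$$
The function $\rho-\tau$ lies in $\mathcal R_{3M}$, has its poles in $\mathbb D_R$, and has norm at most $4X/L=\varepsilon/(4A)$. Consequently
$$
\|u-S\tau\|\le\delta+\varepsilon/4\le\varepsilon/2 .
$$

We show that $\tau-\omega$ is an admissible direction in (2.2). By construction $[B_q\tau]=[gG\omega]$, and so $[q\tau]=[\tilde qgG\omega]$. Define $\dot q$ by
$$
\dot q/q=[\tilde qgG/q].
$$
Then $\deg\dot q<\deg q$. Since $|\tilde q/q|=1$ and $|q|\le2^M$ on the unit circle, we have $\|\dot q\|_2\le2^M\|G\|_\infty<1/(2\eta)$.

The function $\dot q-\tilde qgG$ is divisible by $q$, and $qq_f\omega$ is a polynomial. Hence
$$
[q_f\dot q\omega]=[q_f\tilde qgG\omega]=[qq_f\tau].
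$$
It follows that $\nu=\tau-\omega-\omega\dot q/q$ lies in $E(qq_f)$. For this pair $(\nu,\dot q)$, the expression in (2.2) equals
$$
\|u-S\tau\|^2+\eta^2J\|\dot q\|_2^2<J/2 .
$$
Thus $q$ is not nearly stationary.

(ii) Let $q_*$ be the new factor. By (2.5), $|B_{q_*}|\le\xi^m$ on $|\zeta|=R_1$. The function $[B_q\rho]$ lies in $\mathcal R_K$ and has its poles in $\mathbb D_{R_0}$. Hence (2.4), Lemma 2.3 and (2.6) give
$$
\operatorname{dist}(\rho,E(qq_*))=\|[B_{q_*}[B_q\rho]]\|_2\le\vartheta(R_0,R_1)^K\xi^mA(\varepsilon+\delta).
$$
The claim follows from (2.3), since $\kappa\le A$ and $E(qq_*)\subset E(qq_*q_f)$. ∎

### 2.3. Convergence and cost of training

*Proof of Theorem 2.2.* Choose $R$ so close to $1$ that $t_0^{-K(K+1)}\le\xi^{-1/20}$. Then $A\le3^K\kappa\,\xi^{-m/20}$. If $C_0$ is large enough, the hypothesis on $\eta$ in Proposition 2.5 holds, and
$$
4L^2\Xi\le C(K,R_0)\,\kappa^6\xi^{7m/10}\le\xi^{m/2}<1 .
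$$

Suppose the algorithm does not stop early. Let $\varepsilon_i$ be the error after iteration $i$, with $\varepsilon_0=\|u\|$. These errors are positive and nonincreasing. Each belongs to a nearly stationary state, since the initial state passes (2.2) trivially.

Assume that $\varepsilon_K\ge2L^2\delta$. By Proposition 2.5(i), each of the $K+1$ numbers $\varepsilon_0,\dots,\varepsilon_K$ lies in one of the $K$ intervals $I_k$. By part (ii),
$$
\varepsilon_{i+1}\le\delta+2\Xi\varepsilon_i<\varepsilon_i/L^2\qquad(0\le i<K).
$$
The endpoints of each nontrivial $I_k$ have ratio $L^2$, so no two of these numbers lie in the same interval. This is a contradiction.

Hence $\varepsilon_K<2L^2\delta$, and one more application of part (ii) gives
$$
\varepsilon_{K+1}\le\delta+\Xi(2L^2+1)\delta\le(1+\xi^{m/2})\delta .
$$
The algorithm does not depend on $\rho$, so we may take the infimum over $\rho$ and $\delta$. ∎

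We next show that two standard methods complete the training step. Gradients are taken with respect to the coefficients of $q$.

**Proposition 2.6.** *Assume the hypotheses of Theorem 2.2 and $\mathtt{tol}<\|u\|$. There is a constant $C=C(K,R_0)$ such that the following hold.*

*(i) If $q$ is not nearly stationary, then $|\nabla J|\ge\eta J/2$. The gradient flow of $\log J$ completes all training steps in total time at most $8\eta^{-2}\log(\|u\|/\mathtt{tol})$.*

*(ii) Let $\dot q$ be the minimizer in (2.2). Update $q\leftarrow q-s\dot q$ with $s=e^{-Cm}$, shortening the step if a node reaches $|\zeta|=R$. Then all training steps together take at most $M+1+4e^{Cm}\log(\|u\|/\mathtt{tol})$ updates.*

*Proof.* Suppose that (2.2) fails, with minimizer $(\nu,\dot q)$, and put $\dot\omega=\nu+\omega\dot q/q$. Then
$$
\|e-S\dot\omega\|\le\varepsilon/\sqrt2,\qquad\|\dot q\|_2\le1/\eta .
$$

(i) By (2.3), the Gram matrix in (2.1) is invertible, so $J$ is smooth. Since $e\perp SE(qq_f)$, the derivative of $J$ in the direction $\dot q$ is
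$$
2\operatorname{Re}(e,S(\omega\dot q/q))=2\operatorname{Re}(e,S\dot\omega)\ge J/2 .
$$
This proves the gradient bound. Along the flow, $\log J$ therefore decreases at rate at least $\eta^2/4$.

(ii) Let $q_s=q-s\dot q$ have its roots in $\mathbb D_R$. The space $E(q_sq_f)$ contains
$$
(\omega+s\nu)\,q/q_s=\omega+s\dot\omega+s^2\dot\omega\,\dot q/q_s .
$$
The last term lies in $\mathcal R_{3M}$. We have $\|\dot\omega\|_2\le2\kappa\varepsilon$, and on the unit circle $|\dot q/q_s|\le\sqrt M\,\eta^{-1}(1-R)^{-M}$. Thus
$$
\sqrt{J(q_s)}\le\varepsilon\Big(1-s+\frac s{\sqrt2}+\frac{2s^2\kappa^2\sqrt M}{\eta(1-R)^M}\Big)\le\Big(1-\frac s4\Big)\varepsilon
$$
for $0\le s\le e^{-Cm}$, because $\kappa\le e^{m/C_0}$. At most $M$ steps are shortened. ∎

**Remark 2.7.** One may also train the nodes themselves, as in [1]. A local minimizer with respect to the nodes satisfies $\nabla J=0$, and so does a stationary point with distinct nodes. Both pass the test (2.2).

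Moreover, the intervals $I_k$ depend on the problem only through $\rho$ and $\kappa$. The bound $\max\{\mathtt{tol},(1+e^{-c_0m})\delta\}$ therefore persists if the norm of $\mathcal H$ changes during training. It suffices that $J$ never increases and that (2.3) and $\|u-S\rho\|\le\delta$ remain valid.

The order $\log\kappa$ in Theorem 2.2 cannot be lowered.

**Proposition 2.8.** *Let $K=1$, $R_0=1/2$ and $M=2m$. There is a problem satisfying (2.3) with $\kappa=5\cdot8^M$, $\|u\|^2=2$ and $\delta_1(u)=0$, for which $q=\zeta^m$ is stationary and $q=\zeta^{2m}$ is a strict local minimizer with $J=1$.*

*Proof.* Let $Z=\mathbb C$, let $\mathcal H$ be the closure of $\mathcal R$ in $\|\cdot\|_2$, and let $\rho=1/(\zeta-\frac12)$. Write
$$
\rho-\zeta^{-M}=e_1+e_2,\qquad e_1\in E(\zeta^{3M}),\quad e_2\perp E(\zeta^{3M}).
$$
Then $\|e_1\|_2\le\|e_1+e_2\|_2\le3$ and $\|e_2\|_2\ge8^{-M}$. Put $\hat e=e_2/\|e_2\|_2$.

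Let $S$ be the identity on $e_2^\perp$, and set $Se_2=\hat e-e_1$. This operator arises from $\Phi(a)=S(1/(\cdot-a))$. It satisfies $\|S\|\le5\cdot8^M$ and $\|S^{-1}\|\le4$. Take $u=S\rho=\zeta^{-M}+\hat e$.

At $q=\zeta^m$ we have $\omega=0$, so $\nabla J=0$. At $q=\zeta^M+\dot q$ with $\dot q$ small, expanding $1/q$ shows that $\omega$ is within $O(\|\dot q\|_2^3)$ of $E(\zeta^{3M})$. Hence
$$
J(q)=1+\|\omega-\zeta^{-M}\|_2^2+O(\|\dot q\|_2^3).
$$
Finally, $[q(\zeta^{-M}-\omega)]=\dot q\,\zeta^{-M}$, so $\|\omega-\zeta^{-M}\|_2\ge\|\dot q\|_2/\|q\|_\infty$. ∎

## 3. Applications

### 3.1. Variational formulation and architecture

Let $\Omega\subset\{|x|<1\}$ be a Lipschitz polygon, and let $(r,\theta)$ be polar coordinates at the nearest vertex. Fix $0<\beta<1$, put $\gamma=1-\beta$, and define
$$
\|v\|_{H^t_\beta}^2=\|v\|_{H^{t-1}}^2+\|r^\beta D^tv\|_{L^2}^2,\qquad t=1,2 .
$$
The space $\mathcal X$ consists of fields $v=(\mathbf v,p)$ with $\mathbf v\in\mathbf H^2_\beta(\Omega)$ and $p\in H^1_\beta(\Omega)$. The component $p$ may be absent.

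We consider any linear boundary value problem whose least squares norm $|||\cdot|||$ is equivalent to the norm of $\mathcal X$, as in [1, §2.2]. If $u$ is the solution, then $|||u-v|||$ is the residual of $v$ and can be computed from the data. We use complex scalars. For a real problem, taking the real part of the output does not increase the error.

Let $h>0$ be small and $\ell=\log(1/h)$. From now on, constants are independent of $h$ and $M$.

**The network.** Let $v_{\mathbf c}=\sum_i\mathbf c_i\tanh(w_i\cdot x+b_i)$. We require the hidden layer to contain the $O(\ell^2h^{-2})$ neurons
$$
\tanh\big(h^{-1}\mathbf e\cdot x-j\ell^{-2}\big),\qquad j\in\mathbb Z,\quad|j|\le2\ell^2/h, \tag{3.1}
$$
where $\mathbf e$ ranges over $\lceil5/h\rceil$ equally spaced unit vectors. It may contain any further neurons with $|w_i|\le1/h$, up to a total width $n\le h^{-3}$.

**Knowledge-based functions.** For an angular profile $\phi=(\boldsymbol\phi,\phi_p)$, given at each vertex, let $r^\mu\phi$ denote the field $(r^\mu\boldsymbol\phi,r^{\mu-1}\phi_p)$. Let $\chi(r)$ be a fixed smooth cutoff, equal to $1$ near the vertices and supported in small disjoint sectors. For $\operatorname{Re}\mu>\gamma$, put
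$$
\Psi(\mu)z=\chi\,r^\mu\psi(\mu)z .
$$
All vertices share the same pool of exponents. We allow two kinds of profile.

- **(P) Prescribed.** The space $Z$ is fixed. The profile $\psi(\mu)z$ is smooth in $(\mu,\theta)$, holomorphic in $\mu$, and linear and injective in $z$ for each $\mu$. This is the type of enrichment used in [1].
- **(F) Free.** The space $Z$ consists of the profiles that are polynomials in $\theta$ of degree at most $\ell^2$ at each vertex, with the $L^2$ norm, and $\psi(\mu)z=z$. This uses no information about the PDE.

The trial functions are
$$
u_h=v_{\mathbf c}+\sum_{k=1}^{k_0}\Psi(k)z_k+\sum_j\Psi(\mu_j)d_j ,
$$
with derivatives in $\mu$ when exponents coincide. The constant $k_0$ is fixed in Lemma 3.1, and the $\mu_j$ are trained. The loss is
$$
|||u-u_h|||^2+\alpha^2|\mathbf c|^2,\qquad\alpha=e^{-\ell^2}. \tag{3.2}
$$
The penalty $\alpha$ is smaller than every power of $h$.

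**Reduction to Section 2.** Identify the half-plane $\operatorname{Re}\mu>\gamma$ with $\mathbb D$ through
$$
\zeta(\mu)=\frac{\mu-\gamma-1}{\mu-\gamma+1}.
$$
Define a Hilbert norm on $\mathcal X$ by
$$
\|f\|_*^2=\min_{\mathbf c}\big\{|||f-v_{\mathbf c}|||^2+\alpha^2|\mathbf c|^2\big\}.
$$
Let $W=\sum_{k\le k_0}\Psi(k)Z$, and let $\mathcal H=\mathcal X/W$ carry the quotient norm of $\|\cdot\|_*$. Put
$$
q_0=\prod_{k=1}^{k_0}(\zeta-\zeta(k)),\qquad\Phi_0(\zeta)=h^{\gamma-\mu}\Psi(\mu),\qquad\Phi=\Phi_0/B_{q_0}\pmod W .
$$
Modulo $W$, the function $\Phi_0$ vanishes at the roots of $q_0$, so $\Phi$ is holomorphic.

Let $S_0$ be the residue map of $\Phi_0$. Modulo $W$ we have $S\nu=S_0(\nu/B_{q_0})$ and $S_0\nu=S[B_{q_0}\nu]$. Hence $SE(q)=S_0E(qq_0)$ modulo $W$. The loss (2.1) is therefore exactly the minimum of (3.2) over all linear coefficients.

### 3.2. Convergence

We say that $f=(\mathbf f,p)$ has *order* $\sigma$ if
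$$
|D^k\mathbf f|+r|D^kp|\le C_kr^{\sigma-k}\quad\text{in }\Omega\text{ for all }k\ge0 .
$$
Appendix A shows that, for $\sigma>\gamma$,
$$
\|f\|_*\le Ch^{\sigma-\gamma}\quad\text{if $f$ has order $\sigma$ or }f\in C^\infty(\overline\Omega). \tag{3.3}
$$

**Lemma 3.1.** *Given $R<1$ and $\vartheta>1$, there is a $k_0$ such that (2.3) holds with $\kappa=\ell^C\vartheta^{3M}$, for all $M$ and all sufficiently small $h$.*

*Proof.* Choose $R'\in(R,1)$ with $\vartheta(R,R')\le\vartheta$. Choose $k_0$ so that $\zeta(k)>R'$ for $k>k_0$. Let $\nu\in\mathcal R_{3M}$ have its poles in $\mathbb D_R$.

*Upper bound.* The field $\Psi(\mu)z$ has order $\operatorname{Re}\mu$. By (3.3), $\|\Phi_0(\zeta)z\|_*\le\ell^C|z|$ on any fixed compact subset of $\mathbb D$. In case (F), we use Markov's inequality to bound the finitely many derivatives of $z$ that are needed.

Apply the maximum principle on a circle enclosing $\mathbb D_{R'}$ and the roots of $q_0$. This gives $\|\Phi\|\le\ell^C$ on $\mathbb D_{R'}$. Since $S\nu$ is the coefficient of $\zeta^{-1}$ in the expansion of $[\Phi\nu]$ at infinity, Lemma 2.3 gives the upper bound.

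*Lower bound.* We examine the solution in the region $r<h$. Let $Y$ be the $L^2$ space in the angular variable at all vertices, and put
$$
(\mathcal Mv)(t)=r^{1-\gamma}(\nabla\mathbf v,p)\big|_{r=he^{-t}}\in Y,\qquad t>0 .
$$
Since $\beta>0$, Hardy's inequality gives
$$
\|\mathcal Mv\|_{L^2(0,\infty;Y)}=\|r^{\beta-1}(\nabla\mathbf v,p)\|_{L^2(r<h)}\le C|||v|||. \tag{3.4}
$$

The functions $k_a(t)=\sqrt2\,(1-a)^{-1}e^{-t(1+a)/(1-a)}$ have inner products $(1-a\bar a')^{-1}$ in $L^2(0,\infty)$. So do the functions $1/(\zeta-a)$ on the unit circle. Hence $y/(\zeta-a)\mapsto k_ay$ extends to an isometry $U$ of $Y$-valued functions.

Direct calculation gives $\mathcal M\Phi_0(\zeta)z=k_\zeta F(\zeta)z$, where
$$
F(\zeta)z=\frac{1-\zeta}{\sqrt2}\big(\mu\boldsymbol\phi\otimes\mathbf e_r+\boldsymbol\phi'\otimes\mathbf e_\theta,\ \phi_p\big),\qquad\phi=\psi(\mu)z .
$$
Taking residues, we obtain $\mathcal MS_0\tau=U[F\tau]$ for all $\tau\in\mathcal R$.

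Let $N=\lceil5\ell^2\rceil$ and $q_N=\prod_{k=1}^N(\zeta-\zeta(k))$. With $Y$-valued numerators, put
$$
\mathcal N=UE(q_N)=\Big\{\sum_{k=1}^Ne^{-(k-\gamma)t}y_k:\ y_k\in Y\Big\}.
$$
This space contains $\mathcal MW$.

Both $\tanh$ and $\tanh'$ are bounded on the strip of half-width $3/2$ about the real axis. Along each ray, $(\nabla\mathbf v_{\mathbf c},p_{\mathbf c})$ therefore extends holomorphically to $|r|\le3h/2$, with bound $Ch^{-1}\sqrt n\,|\mathbf c|$. Its Taylor polynomial in $r$ of degree $N-1$ yields an element of $\mathcal N$. Consequently
$$
\operatorname{dist}(\mathcal Mv_{\mathbf c},\mathcal N)\le Ch^{-5/2}(2/3)^N|\mathbf c|\le C\alpha|\mathbf c| .
$$
Together with (3.4), this shows that $\operatorname{dist}(\mathcal Mf,\mathcal N)\le C\|f\|_{\mathcal H}$ for all $f\in\mathcal X$.

Take $f=S_0(\nu/B_{q_0})$ and use (2.4). With $b=B_{q_N}/B_{q_0}$, we obtain
$$
\|[bF\nu]\|_2\le C\|S\nu\|. \tag{3.5}
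$$
On $\mathbb D_{R'}$,
$$
|b|=\prod_{k_0<k\le N}\frac{|\mu-k|}{|\mu+k-2\gamma|}\ge cN^{-C},
$$
because the factors are bounded below and equal to $1-O(1/k)$.

Finally, $F$ has a holomorphic left inverse $F^-$ near $\mathbb D_{R'}$, bounded independently of $h$.

- In case (F), recover $\boldsymbol\phi$ from the radial component, using $|\mu|\ge\gamma$. Then project $(\boldsymbol\phi,\phi_p)$ orthogonally onto $Z$.
- In case (P), each $F(\zeta)$ is injective. Choose a linear map $T_1:Y\to Z$ with $g_1=\det(T_1F)\not\equiv0$. For a generic $T_2$, the function $g_2=\det(T_2F)$ is nonzero at the finitely many zeros of $g_1$ near $\mathbb D_{R'}$. Let $f_2$ be a Hermite interpolant of $1/g_2$ at those zeros, and let $f_1=(1-f_2g_2)/g_1$. Then take $F^-=\sum_if_i\operatorname{adj}(T_iF)\,T_i$.

We have $\nu=[b^{-1}F^-[bF\nu]]$. Lemma 2.3 and (3.5) now give the lower bound. ∎

We say that $u$ has a *corner expansion to order* $\Lambda>\gamma$ if
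$$
u=\sum_\lambda\sum_{j<k_\lambda}\partial_\mu^j\Psi(\mu)z_{\lambda j}\Big|_{\mu=\lambda}+u_\infty+u_\Lambda . \tag{3.6}
$$
Here the sum is finite, $\gamma<\operatorname{Re}\lambda<\Lambda$, $u_\infty\in C^\infty(\overline\Omega)$, and $u_\Lambda$ has order $\Lambda$. In case (F), the terms are $\chi r^\lambda(\log r)^jz_{\lambda j}(\theta)$, and we allow any profiles $z_{\lambda j}$ that are analytic on the closed angular intervals.

**Theorem 3.2.** *Fix $K$ and $R_0$, and take $R$ and $\eta$ as in Theorem 2.2. There are $k_0$ and $C_1$ such that, with $m=\lceil C_1\log\log(1/h)\rceil$ and $h$ sufficiently small, the conclusion of Theorem 2.2 holds for every $u\in\mathcal X$.*

*Suppose in addition that (3.6) holds with $\sum_\lambda k_\lambda\le K$ and all $\zeta(\lambda)\in\mathbb D_{R_0}$. Take $\mathtt{tol}=h^{\Lambda-\gamma}$. Then, for every choice of initial nodes in $\mathbb D_{R_0}$,*
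$$
|||u-u_h|||\le\sqrt J\le Ch^{\Lambda-\gamma}.
$$
*With the update of Proposition 2.6(ii), the algorithm solves at most $(\log(1/h))^C$ linear least squares problems.*

*Proof.* Apply Lemma 3.1 with $\vartheta$ so close to $1$ that $3C_0(K+1)\log\vartheta\le1/2$. If $C_1$ is large, then
$$
C_0\log\kappa\le C\log\ell+m/2\le m .
$$
Thus Theorem 2.2 applies.

The double sum in (3.6) equals $\sum_a\operatorname{Res}_a(\Psi\rho_0)$, with residues taken in $\zeta$. Here $\rho_0\in\mathcal R_K$ has a pole of order at most $k_\lambda$ at each $\zeta(\lambda)$. In case (F), we first project the analytic profiles onto $Z$, which changes the sum by $O(e^{-c\ell^2})$ in $\mathcal X$.

Modulo $W$, this sum is $S\rho$, where
$$
\rho=[B_{q_0}h^{\mu-\gamma}\rho_0]\in\mathcal R_K . \tag{3.7}
$$
By (3.3), $\|u-S\rho\|\le Ch^{\Lambda-\gamma}$, and the error bound follows. The number of solves follows from Proposition 2.6(ii), since $e^m\le\ell^C$. ∎

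The width in (3.1) is $n\asymp\ell^2h^{-2}$. With this width, the error is $O(n^{-s})$ for every $s<(\Lambda-\gamma)/2$. All bounds are uniform in the additional neurons. By Remark 2.7, the error bound also holds if those neurons are trained together with the exponents.

### 3.3. Poisson equation

Consider $-\Delta u=f$ with $f\in C^\infty(\overline\Omega)$ and Dirichlet data that are continuous and smooth on each closed side. For $\beta<1$ close to $1$, the weighted least squares norm of [1, §3.1] is equivalent to the $H^2_\beta$ norm [2, 9].

Kondrat'ev's theory [9, 10] applies for every $\Lambda$ outside a discrete set. It expresses $u$ near each vertex as a polynomial, a finite sum of terms $r^\lambda(\log r)^j\phi(\theta)$, and a remainder of order $\Lambda$.

Subtract a polynomial particular solution for the Taylor polynomial of $f$, and a harmonic polynomial matching the remaining boundary data on $\theta=0$. Each group of terms with the same $\lambda$ is then harmonic and vanishes on $\theta=0$. Such a group is determined by its angular derivative on that ray. It is therefore a combination of the functions $\partial_\mu^j(r^\mu\sin\mu\theta)|_{\mu=\lambda}$.

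Hence Theorem 3.2 applies with arbitrarily large $\Lambda$. One may use free profiles, or the functions $\chi r^\mu\sin\mu\theta$ with one coefficient per vertex.

### 3.4. Stokes flow

Take compatible data with the same smoothness. For $\beta<1$ close to $1$, the formulation of [1, §3.2] has the required norm equivalence [6], once $|\int_\Omega p|^2$ is added to fix the pressure. The corner expansion is again classical [4, 10].

The field $\mathbf u=r^\mu(U\mathbf e_r+V\mathbf e_\theta)$, $p=r^{\mu-1}P$ solves the homogeneous equations exactly when
$$
V'=-(\mu+1)U,\qquad U''=-(\mu+1)^2U+(\mu-1)P,\qquad P'=(1-\mu)U'+(\mu^2-1)V .
$$
At each vertex, let $\psi(\mu)z$ be the solution with $(U,U',V,P)(0)=z\in\mathbb C^4$. It is entire in $\mu$ and injective in $z$, so (P) holds.

After a polynomial particular solution is subtracted, each group of terms with the same $\lambda$ solves the homogeneous equations. It therefore satisfies the system above with $\mu$ replaced by $r\partial_r$. By uniqueness for ordinary differential equations, it is determined by its data $\sum_jr^\lambda(\log r)^jz_{\lambda j}$ on $\theta=0$. Thus it has the form (3.6), with analytic profiles.

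Theorem 3.2 applies in both cases (P) and (F). It covers re-entrant corners and the complex exponents of Moffatt eddies simultaneously.

## 4. Learning of exponents and intensity factors

A small residual alone would not identify the exponents, because networks are dense in $\mathcal X$. The lower bound in Lemma 3.1 supplies the missing information.

**Theorem 4.1.** *Assume all hypotheses of Theorem 3.2. Let $\lambda$ be a noninteger exponent in (3.6) with $z_{\lambda,k_\lambda-1}\ne0$, and let $h$ be sufficiently small.*

*(i) The learned exponents satisfy*
$$
\prod_j|\mu_j-\lambda|\le\ell^Ch^{\Lambda-\operatorname{Re}\lambda},\qquad\min_j|\mu_j-\lambda|\le e^{-c\ell/\log\ell}.
$$

*(ii) Suppose $k_\lambda=1$. Let $\Gamma$ be a circle of radius at most $1/\ell$ that encloses $\lambda$ and has distance at least $\ell^{-2}$ from $\lambda$ and from every $\mu_j$. Summing over the $\mu_j$ inside $\Gamma$, put*
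$$
\hat z=\sum_jd_j,\qquad\hat\lambda=|\hat z|^{-2}\Big(\sum_j\mu_jd_j,\ \hat z\Big).
$$
*Then*
$$
|\hat\lambda-\lambda|+|\hat z-z_{\lambda0}|\le e^{C(\log\ell)^2}h^{\Lambda-\operatorname{Re}\lambda}=h^{\Lambda-\operatorname{Re}\lambda-o(1)}.
$$

If exponents coincide, the sums in (ii) are read as the residues in the proof. A suitable $\Gamma$ exists by (i) and $M=O(\log\ell)$. It can be centered at the learned exponent nearest to $\lambda$, with radius in $[1/(2\ell),1/\ell]$.

*Proof.* Let $\rho$ be as in (3.7). By (2.3),
$$
\|\rho-\omega\|_2\le C\kappa\big(\sqrt J+h^{\Lambda-\gamma}\big). \tag{4.1}
$$

(i) Let $a=\zeta(\lambda)$ and $Q=qq_f$. Let $q_1$ be the denominator of $\rho_0$ with one factor $\zeta-a$ removed. Then
$$
[Qq_1(\rho-\omega)]=Q(a)B_{q_0}(a)h^{\lambda-\gamma}\frac{y}{\zeta-a},\qquad y=\operatorname{Res}_a(q_1\rho_0).
$$
Here $|y|\ge c$, and $B_{q_0}(a)\ne0$ because $\lambda$ is not an integer. Also $\|Qq_1\|_\infty\le2^{M+K}$, and $\mu$ is a Lipschitz function of $\zeta$ on $\mathbb D_R$. With (4.1) and Lemma 3.1, this gives
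$$
\prod_j|\mu_j-\lambda|\le C^M\ell^Ch^{\gamma-\operatorname{Re}\lambda}\big(\sqrt J+h^{\Lambda-\gamma}\big). \tag{4.2}
$$
Both claims follow from Theorem 3.2 and $M=O(\log\ell)$.

(ii) The coefficients $d_j$ are the residues of $h^{\gamma-\mu}\omega/B_{q_0}$. For $k=0,1$, we therefore have
$$
\sum_j\mu_j^kd_j-\lambda^kz_{\lambda0}
=\frac1{2\pi i}\oint_{\zeta(\Gamma)}\mu^kh^{\gamma-\mu}\,\frac{\omega-\rho}{B_{q_0}}\,d\zeta ,
$$
up to an error $O(e^{-c\ell^2})$ in case (F). On the contour, $|B_{q_0}|\ge c$ and $|h^{\gamma-\mu}|\le e^2h^{\gamma-\operatorname{Re}\lambda}$.

Write $\omega-\rho=P/Q_1$, with $Q_1$ monic of degree at most $M+K$. In $\mathbb D$ we have $|P|\le C^M\|\omega-\rho\|_2$, and on the contour $|Q_1|\ge(c\ell^{-2})^{M+K}$. By (4.1), both integrals are at most $e^{C(\log\ell)^2}h^{\Lambda-\operatorname{Re}\lambda}$. Since $z_{\lambda0}\neq0$, the claim follows. ∎

**Remark 4.2.** Inequality (4.2) holds for any number $M$ of nodes in $\mathbb D_R$, trained or not. If the exponents stay a fixed distance from $\lambda$, then $\sqrt J=O(h^{\Lambda-\gamma})$ forces $M\ge c\log(1/h)$. Training reduces this number to $O(\log\log(1/h))$.

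## 5. Conclusions

We have shown that the singular exponents of an extended Galerkin neural network can be learned by local descent.

- For all data and all initial exponents in a compact set, $K+1$ iterations match the best $K$ exponents in that set. The surplus needed is logarithmic in a condition number, and this order is sharp.
- For Poisson and Stokes problems on polygons, the trained method converges at any prescribed algebraic rate after polylogarithmically many linear solves. It needs the corner locations and bounds on the number and range of the exponents, but neither their values nor their profiles.
- Each noninteger exponent in the expansion is a limit of learned exponents. When it carries no logarithm, it and its intensity factor are recovered at the rate $h^{\Lambda-\operatorname{Re}\lambda-o(1)}$.

The method analyzed here differs from the implementation in [1]. Earlier exponents remain trainable, all exponents may be complex, and finitely many integer exponents are included. The network contains a fixed grid of neurons and carries a very small weight penalty. We assume exact integration and arithmetic, and we have not optimized the constants. The results do not cover training with a single exponent, for which Example 2.1 shows that spurious minima can occur.

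## Appendix A. Approximation by the network

We prove (3.3). The constant is bounded by a multiple of finitely many of the $C_k$, uniformly for $\sigma$ in compact subsets of $(\gamma,\infty)$.

*Step 1: band-limited approximation.* Consider one component $f\in H^t_\beta$, so that $|D^kf|\le C_kr^{\sigma-2+t-k}$. Use a dyadic partition of unity at each vertex $x^*$, and extend the pieces across the boundary. This writes $f$ as a finite sum of series $\sum_{j\ge0}f_j$, where
$$
f_j(x)=2^{-j(\sigma-2+t)}g_j(2^j(x-x^*)).
$$
The $g_j$ are bounded in $C_c^\infty(\mathbb R^2)$, and each $f_j$ is supported in $|x|\le2$. A function in $C^\infty(\overline\Omega)$ needs only the term $j=0$. Scaling gives $\|f_j\|_{H^t_\beta}\le C2^{-j(\sigma-\gamma)}$.

Let $\varphi$ be a radial Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in the unit disc. Put $\varphi_h=h^{-2}\varphi(\cdot/h)$. The moments of $\varphi$ of positive order vanish. For $2^jh\le1$ and any fixed $k$, the same scaling therefore gives
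$$
\|f_j-\varphi_h*f_j\|_{H^t_\beta}\le C2^{-j(\sigma-\gamma)}(2^jh)^k .
$$
Take $k>\sigma-\gamma+1$, and let $\tilde f$ be the sum of the pieces with $2^jh\le1$. Summation yields
$$
\|f-\varphi_h*\tilde f\|_{H^t_\beta}\le Ch^{\sigma-\gamma},\qquad\|\tilde f\|_{L^1}\le C .
$$

*Step 2: finitely many directions.* By Fourier inversion,
$$
\varphi_h*\tilde f(x)=\frac1{4\pi^2}\int_0^{1/h}\hat\varphi(hs)\int\tilde f(y)\int_{|\mathbf e|=1}e^{is\,\mathbf e\cdot(x-y)}\,d\mathbf e\,dy\ s\,ds .
$$
Here $|x-y|\le3$. As a function of the angle of $\mathbf e$, the integrand is holomorphic and bounded by $e^{3.6/h}$ on the strip of half-width $1$.

The trapezoidal rule with $\lceil5/h\rceil$ directions therefore changes the function by $O(e^{-1/h})$ in $C^2(\overline\Omega)$. The result is a superposition, of total mass at most $Ch^{-2}$, of plane waves in the directions of (3.1) with frequency at most $1/h$.

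*Step 3: plane waves.* Each such wave is $e^{isy}$, with $0\le s\le1$ and $y=\mathbf e\cdot x/h$. Put $\Delta=\ell^{-2}$ and $g(y)=\tanh y-\tanh(y-\Delta)$. Then
$$
\hat g(s)=\frac{\pi(1-e^{-is\Delta})}{i\sinh(\pi s/2)},
$$
and Poisson summation gives
$$
\sum_{j\in\mathbb Z}e^{isj\Delta}g(y-j\Delta)=\frac1\Delta\sum_{l\in\mathbb Z}\hat g\Big(s+\frac{2\pi l}\Delta\Big)e^{i(s+2\pi l/\Delta)y}.
$$
The coefficient for $l=0$ has modulus at least $c>0$. The other terms total $O(\Delta^{-3}e^{-\pi^2/\Delta})=O(e^{-\ell^2})$ in $C^2$. For $|y|\le1/h$, the terms on the left that involve neurons outside (3.1) total $O(e^{-2/h})$ in $C^2$.

Each wave is thus approximated in $C^2(\overline\Omega)$ to within $Ch^{-2}e^{-\ell^2}$ by a network with $|\mathbf c|\le C\ell^2/h$. Integrating over the superposition gives a network with
$$
\|\varphi_h*\tilde f-v_{\mathbf c}\|_{C^2(\overline\Omega)}+\alpha|\mathbf c|\le Ch^{-4}e^{-\ell^2}.
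$$
This is smaller than every power of $h$, and (3.3) follows. ∎
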